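\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[colorlinks,linkcolor=purple,citecolor=blue]{hyperref}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\FCR}{FCR}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmu}{\widehat{\mu}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
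\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Recycling Used Data:\\ The Largest Fresh Sample after Online Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data that have driven online selection decisions are no longer a random sample given those decisions. We show that part of such data can be made exactly fresh again, and we determine how large that part can be. For arbitrary decision driven rules on an arbitrary sample space, we construct a randomized strategy that picks a subsample which is i.i.d.\ from the population given all decisions, for every distribution and every sample size $n$. Its size comes within $o(n)$ of an explicit ratio of Kullback--Leibler divergences, uniformly over rules and distributions, and no exact strategy exceeds this ratio in expectation. For a fixed randomized rule, the recoverable fraction is one minus a strong data processing constant. Given a vanishing fraction of offline data, the same result identifies the largest calibration set that can be chosen ahead of a selected test datum and is exchangeable with it. Offline guarantees, including coverage and false coverage rate control, transfer to the recycled data without error terms. We do not claim computational efficiency.
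\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Conformal prediction} \citep{vovk2005} builds a prediction interval by ranking a test score among the scores of calibration data. Like most distribution-free methods, it is simplest when those data played no part in choosing the question being asked. In a stream this is seldom the case. Suppose that records $Z_t=(X_t,Y_t)$ arrive one at a time, and that a rule $\mathcal S_t$, which depends on the earlier decisions, determines through $S_t=\mathcal S_t(X_t)$ whether an interval $\widehat C_t$ is reported. Every past record has then influenced the current rule. One would still like \emph{strong selection-conditional coverage} and control of the \emph{false coverage rate},
\begin{align}\label{eq:goals}
\Prob\{Y_t\in\widehat C_t\mid S_1,\dots,S_{t-1},S_t=1\}\ge 1-\alpha,
\qquad
\FCR(T)=\E\biggl[\frac{\sum_{t\le T}S_t\one\{Y_t\notin\widehat C_t\}}{1\vee\sum_{t\le T}S_t}\biggr]\le\alpha .
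\end{align}

\citet{sale2025} showed that several natural ways of picking calibration data violate \eqref{eq:goals}. Their valid methods separate two kinds of data. \emph{Offline} records, which no rule has examined, can be used freely, but their number does not grow. \emph{Online} records accumulate, but are admitted only under a symmetry condition that may leave almost none of them. They ask how validity and calibration size can be balanced, and whether the LORD-CI procedure of \citet{weinstein2020} can use online records at all.

Both questions lead to one that is not particular to conformal prediction. \emph{How many offline records are $n$ online records worth?} We take this literally. We ask for a subsample of the used records that, given all decisions, is exactly i.i.d.\ from the unknown population $P$. Such a subsample can be passed to any offline method.

Let $P_t$ be the law of the $t$th record given the decisions, and let $Q_t$ be the same law under another population $Q$. Our main result is that the answer is
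\begin{align}\label{eq:intro}
L=\inf_Q\frac{\sum_{t=1}^n\KL(P_t\|Q_t)}{\KL(P\|Q)}
\end{align}
up to $o(n)$. (Section~\ref{sec:yield} specifies the range of $Q$.) No exact strategy recovers more than $L$ records on average. A single strategy, which does not know $P$, recovers $L-o(n)$. The error term is uniform over sample spaces, distributions and decision driven rules, with no assumption of smoothness, stability or bounded complexity. Only the size is asymptotic, since exactness holds at every $n$.

If each decision comes from the same randomized rule, then $L/n$ tends to $1-\eta$, where $\eta$ is a strong data processing constant of the rule. So looking at all $n$ records through the rule leaves as much fresh data as sample splitting leaves after giving up $\eta n$ records. Randomized ways of dividing data between selection and inference, such as data fission and thinning, usually rest on a parametric model \citep{leiner2025,neufeld2024}. Here none is needed, and the rules may even be deterministic.

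Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:strategies} reviews existing strategies and introduces ours. Section~\ref{sec:yield} determines the optimal size. Section~\ref{sec:conformal} derives the consequences for coverage and FCR control, after which we discuss related work and limitations. The longer proofs are in Appendix~\ref{app:proofs}.

\section{Problem Setup}\label{sec:setup}

Let $Z_1,Z_2,\dots$ be i.i.d.\ from an unknown law $P$ on a measurable space $\Z$. We write $P(f)=\int f\,dP$. We allow rules to be randomized, to look at the whole record, and to have up to $B$ outcomes, where $B$ is fixed.

\begin{definition}
A \emph{decision driven protocol} draws $S_t$ from $W_t(\,\cdot\mid Z_t)$, where $W_t$ is a known Markov kernel from $\Z$ to a set of at most $B$ values and is determined by $S_1,\dots,S_{t-1}$. A record is \emph{offline} if its decision is constant.
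\end{definition}

The rules of \citet{sale2025} are the case in which $B=2$ and $S_t=\mathcal S_t(X_t)$. Fix $n$, let $S=(S_1,\dots,S_n)$, and put
\[
a_t(z)=W_t(S_t\mid z),\qquad p_t=P(a_t),\qquad r_t=a_t/p_t .
\]
The joint law of records and decisions is $\prod_t a_t(z_t)P(dz_t)$. Therefore
\begin{align}\label{eq:product}
\text{given $S$, the records are independent and }Z_t\sim P_t:=r_tP .
\end{align}
The functions $a_t$ are known, and the constants $p_t$ are not.

Sometimes a sample from part of the population is all that is needed. A \emph{target} is a measurable set $E\subseteq\Z$ determined by $S$, and we write $P_E=P(\,\cdot\mid E)$.

\begin{definition}\label{def:exact}
A \emph{recycler} uses $S$, the records $Z_1,\dots,Z_n$ and independent randomness to choose a list of distinct indices $j_1,\dots,j_M$. Its \emph{yield} is $M\ge0$. It is \emph{exact} for $E$ if, for every $P$, the records $Z_{j_1},\dots,Z_{j_M}$ are i.i.d.\ from $P_E$ conditionally on $(S,M)$. If $P(E)=0$, this means $M=0$.
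\end{definition}

With $E=\Z$ the output is a new offline data set. The other case of interest is the region selected by the next rule, and there exactness is forced by exchangeability.

\begin{lemma}\label{lem:exch}
Let $E=\{(x,y):\mathcal S_{n+1}(x)=1\}$ and $P(E)>0$. Given $S$, $M$ and $S_{n+1}=1$, the list $(Z_{j_1},\dots,Z_{j_M},Z_{n+1})$ is exchangeable if and only if its first $M$ entries are i.i.d.\ from $P_E$.
\end{lemma}
\begin{proof}
Under this conditioning the last entry has law $P_E$ and is independent of the others. If the list is exchangeable, every entry has these two properties. The converse is clear.
\end{proof}

\section{Calibration Selection by Recycling}\label{sec:strategies}

\subsection{Existing strategies}

The \texttt{S-FULL} strategy keeps all past records in the current selection region, and is invalid in general. The \texttt{S-FIX} strategy keeps only the offline ones, and is exact. The \texttt{EXPRESS} strategy keeps the records that agree with the test datum under every rule used so far. All three are analyzed by \citet{sale2025}. The revised CAP method of \citet{bao2025} also matches past decisions.

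A further baseline is \emph{rejection sampling}, which keeps $Z_t$ with probability $\inf_z a_t(z)/a_t(Z_t)$. It is exact for $E=\Z$, and under a fixed rule $W$ it keeps a fraction $\sum_s\inf_zW(s\mid z)$. Under a nonconstant deterministic rule it keeps nothing. To do better, the biases of different records must be made to cancel without knowledge of the $p_t$.

\subsection{Recycling strategies}\label{sub:novel}

For $z\in\Z^n$ define
\[
\per(z)=\sum_{\pi}\prod_{t=1}^n a_t(z_{\pi(t)}),
\]
the sum being over permutations. Let $z_{-D}$ be the list $z$ with the entries in $D$ removed. A \emph{weight} is a nonnegative, symmetric, measurable function $g$ of lists of length at most $n$. It may depend on $S$. It is \emph{admissible} if
\begin{align}\label{eq:adm}
\sum_{D\subseteq\{j:\,z_j\in E\}}g(z_{-D})\le\per(z)\qquad\text{for every }z\in\Z^n .
\end{align}
An admissible weight defines the following recycler, where $Z=(Z_1,\dots,Z_n)$.

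\begin{tcolorbox}[colframe=black,colback=white,sharp corners,boxrule=0.8pt]
\begin{enumerate}
\item Choose $D\subseteq\{j:Z_j\in E\}$ with probability $g(Z_{-D})/\per(Z)$.
\item With the remaining probability, set $D=\emptyset$.
\item Output the records indexed by $D$ in uniformly random order.
\end{enumerate}
\end{tcolorbox}

The weight of a subset depends only on the records that it \emph{discards}. This is the source of exactness.

\begin{lemma}\label{lem:exact}
Every admissible weight gives an exact recycler.
\end{lemma}
\begin{proof}
Fix $S$, $m\ge1$ and a bounded symmetric function $\varphi$ on $\Z^m$. Let $H(z)=\sum_{|D|=m}(\varphi\one_{E^m})(z_D)\,g(z_{-D})$. This function is symmetric, and by \eqref{eq:adm} it vanishes where $\per$ does. Using \eqref{eq:product} and averaging over permutations of the variables of integration,
\[
\E[\varphi(Z_D)\one\{M=m\}\mid S]
=\int\frac{H(z)}{\per(z)}\prod_t\frac{a_t(z_t)}{p_t}\,dP^{n}
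=\frac{P^n(H)}{n!\prod_tp_t}
=\frac{\binom nm P^{n-m}(g)}{n!\prod_tp_t}\;P^m(\varphi\one_{E^m}).
\]
The first factor on the right does not involve $\varphi$. The output is in random order, so symmetric test functions determine its law, which is therefore $P_E^m$.
\end{proof}

\begin{remark}
Definition~\ref{def:exact} conditions on the number of chosen records and not on their indices. An index $t$ would reveal that the record lies in $\{a_t>0\}$. The symmetry argument of \citet{sale2025} does condition on the index set, and dropping this conditioning is what lets records with different histories be combined. A three-point illustration is given by \citet{fotakis2022}. On $\{1,2,3\}$, take one record from $P(\cdot\mid\{1,2\})$ and one from $P(\cdot\mid\{2,3\})$. If a $2$ is present, delete one copy of it. The remaining record then has law $P$.
\end{remark}

\section{The Optimal Yield}\label{sec:yield}

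We begin with a case in which the existing valid strategies keep almost nothing.

\begin{example}\label{ex:sweep}
Let $X$ be uniform on $[0,1]$, let $S_t=\one\{X_t\le t/(n+1)\}$ for $t\le n$, and suppose the record at time $n+1$ is always selected. Rejection sampling and \texttt{S-FIX} keep no records. The expected number kept by \texttt{EXPRESS} is $n/(n+1)$. We will see that half of the data can be recycled, and no more.
\end{example}

To make \eqref{eq:intro} precise, attach to each record an independent uniform \emph{mark} that no rule or recycler sees, and regard $P$ as a law on $\Z\times[0,1]$. The marks express the requirement that no record is output twice. For a law $Q$ on $\Z\times[0,1]$ write $Q_t=a_tQ/Q(a_t)$, and define
\begin{align}\label{eq:L}
L_E=\inf_Q\frac{\sum_{t=1}^n\KL(P_t\|Q_t)}{\KL(P_E\|Q_E)},\qquad L=L_{\Z}.
\end{align}
The infimum is over all $Q$ with $\KL(P\|Q)<\infty$ and a positive denominator. We set $L_E=0$ if $P(E)=0$. These quantities depend on $P$ and $S$. Changing only the law of the marks on $E$ shows that
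\begin{align}\label{eq:Ltrivial}
L_E\le\sum_tP_t(E)\le n .
\end{align}
Also, $L$ is at least the number of offline records.

\begin{proposition}\label{prop:converse}
Every recycler that is exact for $E$ satisfies $\E[M\mid S]\le L_E$, for every $P$ and $n$.
\end{proposition}
\begin{proof}
Fix $S$ and $Q$ as in \eqref{eq:L}. Since $P\ll Q$, both $S$ and $E$ have positive probability under $Q$. The recycler is exact under the $\Z$-marginal of $Q$, it ignores the marks, and its indices are distinct. So under $Q$ the marked output is i.i.d.\ from $Q_E$ given $M$. By the chain rule, the divergence between the laws of the output under $P$ and $Q$ is at least $\E[M\mid S]\,\KL(P_E\|Q_E)$. By \eqref{eq:product} and data processing, it is at most $\sum_t\KL(P_t\|Q_t)$.
\end{proof}

Our main theorem says that this bound is attained.

\begin{theorem}\label{thm:main}
There is a sequence $\eps_n\to0$, depending only on $B$, such that the following hold for every $n$, every sample space and every decision driven protocol.
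\begin{enumerate}
\item[(a)] There is an exact recycler for $\Z$ such that, for every $P$,
\[
\Prob\{M\ge L-\eps_nn\}\ge1-\eps_n .
\]
\item[(b)] For every target $E$ there is an exact recycler for $E$ such that, for every $P$,
\[
\Prob\{M<L_E-\eps_nn\ \text{ and }\ L\ge\eps_nn\}\le\eps_n .
\]
The condition $L\ge\eps_nn$ always holds if at least $\eps_nn$ records are offline.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Its idea, for $E=\Z$, is as follows. For a positive vector $x$ put $\rho_x=n^{-1}\sum_tx_tr_t$, and let $\tau$ be the desired fraction. Then
\[
\frac{\prod_j\rho_x(z_j)}{\prod_tx_t}=\sum_D\frac{\tau^{|D|}\prod_{j\notin D}(\rho_x(z_j)-\tau)}{\prod_tx_t}.
\]
By the van der Waerden inequality, the infimum over $x$ of the left side gives a lower bound on the permanent. The infimum of each term on the right depends on the discarded records alone, so it is a weight. We show that when $\tau<L/n$, and $x$ is suitably normalized, moving the infimum inside the sum loses only a constant factor. This factor is asymptotically the same for all typical data, so it can be divided out. A short initial segment of the stream supplies the normalization.

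For many protocols $L$ has a simpler form. Write $PW$ for the law of the decision that a rule $W$ makes on a record drawn from $P$.

\begin{proposition}\label{prop:menu}
Fix $P$, and suppose all rules are chosen, in any adaptive way, from a fixed finite family. Then
\[
L=n-\sup_Q\frac{\sum_{t}\KL(PW_t\|QW_t)}{\KL(P\|Q)}+O_P(\sqrt n),
\]
where $Q$ ranges over laws on $\Z$ with $0<\KL(P\|Q)<\infty$. In particular, for a single rule $W$ the optimal recyclable fraction tends to $1-\eta(P,W)$, where
\[
\eta(P,W)=\sup_Q\frac{\KL(PW\|QW)}{\KL(P\|Q)} .
\]
\end{proposition}

The supremum of $\eta(P,W)$ over $P$ is the classical contraction coefficient of $W$. For a deterministic binary decision that is flipped with probability $f\le1/2$, this coefficient is at most $(1-2f)^2$ \citep{ahlswede1976,polyanskiy2017}. Recycling then keeps a fraction of at least $4f(1-f)$, while rejection sampling keeps $2f$.

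Randomization is not required, because variation of the rule over time has a similar effect.

\begin{proposition}\label{prop:sweep}
In Example~\ref{ex:sweep}, $L/n\to1/2$ in probability.
\end{proposition}

\section{Selection-Conditional Coverage and FCR Control}\label{sec:conformal}

Return to binary rules $S_t=\mathcal S_t(X_t)$, and fix a non-conformity score $R$. At time $t$, before $X_t$ is seen, run an exact recycler on $Z_1,\dots,Z_{t-1}$. Let $R_{(k)}$ be the $k$th smallest score in its output, with $R_{(M+1)}=\infty$, and report
\begin{align}\label{eq:interval}
\widehat C_t=\{y:R(X_t,y)\le R_{(k)}\},\qquad k=\lceil(1-\alpha)(M+1)\rceil .
\end{align}
The same records may be recycled again at later times.

\begin{proposition}\label{prop:cov}
With the target $E_t=\{(x,y):\mathcal S_t(x)=1\}$, both guarantees in \eqref{eq:goals} hold. If the score has no atoms, then given the decisions and $M\ge k$, the realized coverage $P_{E_t}(R\le R_{(k)})$ has the $\mathrm{Beta}(k,M+1-k)$ law.
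\end{proposition}
\begin{proof}
By \eqref{eq:product}, conditioning on decisions after time $t$ does not change the law of $Z_1,\dots,Z_t$ given $S_1,\dots,S_t$. So given $M$ and $S_1,\dots,S_T$ with $S_t=1$, the output and $Z_t$ are i.i.d.\ from $P_{E_t}$. The rank argument bounds the miscoverage by $\alpha$, and averaging over the selected times bounds the FCR. The Beta law is that of a uniform order statistic \citep{vovk2012}.
\end{proof}

Suppose $\eps_nn$ offline records are available. By Lemma~\ref{lem:exch}, Proposition~\ref{prop:converse} and Theorem~\ref{thm:main}(b), our calibration set is then the largest, up to $o(n)$, among all that are chosen ahead of the test datum and are exchangeable with it.

Recycling with $E=\Z$ also lets LORD-CI use online records. Call the rules \emph{monotone} if forcing $S_t=1$, with all records unchanged, never lowers the number of selections up to time $T$. The following argument is that of \citet{weinstein2020}.

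\begin{proposition}\label{prop:lord}
Let the rules be monotone, and let the levels $\alpha_t$ be determined by past decisions and satisfy $\sum_{t\le T}\alpha_t\le\alpha(1\vee\sum_{t\le T}S_t)$. If \eqref{eq:interval} is used with target $\Z$ and level $\alpha_t$, then $\FCR(T)\le\alpha$.
\end{proposition}
\begin{proof}
Let $N_t\ge1\vee\sum_jS_j$ be the number of selections when $S_t$ is forced to be $1$. It is a function of $S_1,\dots,S_{t-1}$ and the records after time $t$. Given these, the output and $Z_t$ are i.i.d.\ from $P$. Hence $\FCR(T)\le\sum_t\E[\one\{Y_t\notin\widehat C_t\}/N_t]\le\sum_t\E[\alpha_t/N_t]\le\alpha$.
\end{proof}

\section{Other Related Work}

\citet{zheng2026} obtain selection-conditional coverage for arbitrary rules by calibrating over permutations that preserve the selection. \citet{humbert2025} obtain pathwise error bounds by updating a threshold. These methods are specific to prediction sets and do not produce a fresh sample. Sums over permutations like $\per(z)$ also underlie weighted conformal prediction \citep{tibshirani2019}.

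The closest work on exact sampling is that of \citet{fotakis2022}, who use coupling from the past to draw from a law on a finite set given conditional samples. They also use a preliminary estimate that affects efficiency and not exactness. Their bound on the number of input samples per output grows with the size of the domain. Coefficientwise domination of polynomials, of which \eqref{eq:adm} is an instance, is standard for Bernoulli factories \citep{keane1994,nacu2005}. Estimation from biased samples with unknown normalizing constants goes back to \citet{vardi1985}. Ratios of R\'enyi divergences govern the comparison of repeated binary experiments \citep{mu2021}. Our family is nonparametric, every record may have its own bias, and the output must be a subsample.

\citet{dharamshi2025} place thinning and sample splitting in one framework based on sufficiency. Adaptive data analysis shows that limited feedback permits approximate reuse of data \citep{dwork2015,blanc2023}. We know of no earlier determination of how much data can be reused exactly. Bounding permanents through matrix scaling is due to \citet{linial2000}; see also \citet{gurvits2008}.

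\section{Discussion}

Online records can be exchanged for offline ones at the rate \eqref{eq:L}. The rate can be zero. If one nontrivial deterministic rule is used throughout, then given the decisions the records say nothing about the mass of its region $E$. In that case $L=0$, although $L_E$ equals the number of selections.

Several questions remain. Our weight involves a supremum over all data sets, and the proof gives no explicit rate for $\eps_n$, so a practical algorithm is still needed. We do not know whether the condition on $L$ in Theorem~\ref{thm:main}(b) can be removed. Proposition~\ref{prop:converse} does not limit strategies that inspect the test feature, such as \texttt{EXPRESS}, or methods that weight the records. Finally, we assumed i.i.d.\ records and rules that depend on the past only through decisions.

\appendix

\section{Preliminaries}\label{app:prelim}

We use two known results on permanents. Let $J$ be the $n\times n$ matrix with all entries $1/n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

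\begin{fact}\label{fact:per}
For a doubly stochastic $n\times n$ matrix $V$, put $\Delta(V)=n^n\per(V)/n!$.
\begin{enumerate}
\item[(i)] $\Delta(V)\ge1$.
\item[(ii)] Fix $C<\infty$ and $\gamma>0$. Along any sequence with $n\to\infty$, $\max_{ij}V_{ij}\le C/n$ and $\|V-J\|\le1-\gamma$,
\[
\Delta(V)=(1+o(1))\det(I-VV^\top+J)^{-1/2}.
\]
\end{enumerate}
\end{fact}

Part (i) is the van der Waerden inequality \citep{egorychev1981,falikman1981}. Part (ii) is due to \citet{mccullagh2014}. It is proved in this form by \citet[Proposition~3.1]{divoux2026}; see \citet{tripathi2026} for the symmetric case. Note that $VV^\top-J=(V-J)(V-J)^\top$.

\paragraph{Test measures.}
Let $f$ be bounded and measurable, let $\omega$ be a finite measure on $\Z$, and put $Q=e^fP+\omega$. For a bounded function $r\ge0$ with $P(r)=1$, define
\[
d(r)=\log Q(r)-P(rf).
\]
Give $e^fP$ uniform marks, give $\omega$ the mark $0$, and normalize. Then $d(r)$ is the divergence of $rP$ from this marked law reweighted by $r$. In particular $d(r)\ge0$. The chain rule, applied to a record and its decision, gives $p_t\KL(P_t\|Q_t)\le\KL(P\|Q)$. With $\beta=\one_E/P(E)$ we therefore have
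\begin{align}\label{eq:d}
\sum_td(r_t)\ge L_E\,d(\beta),\qquad\sum_td(r_t)\ge L\,d(1),\qquad d(r_t)\le d(1)/p_t .
\end{align}
For an integer $K\ge1$, call $(f,\omega)$ \emph{$K$-bounded} if $|f|\le K$ and $\omega(\Z)\le K$. In that case
\begin{align}\label{eq:dcrude}
d(r_t)\le\log(e^K+K/p_t)+K\le3K+\log(1/p_t).
\end{align}

\begin{lemma}\label{lem:mart}
For $\psi\ge0$ we have $\E\psi(p_t)\le B\sup_{0<p\le1}p\,\psi(p)$, and so $\E[1/p_t]\le B$. For $m\le n$,
\[
\E\,\Bigl\|\frac1m\sum_{t\le m}r_t-1\Bigr\|_{L^2(P)}^2\le\frac Bm .
\]
\end{lemma}
\begin{proof}
Given the past decisions there are at most $B$ outcomes, and $p_t$ is the probability of the one that occurs. This gives the first claim. It also shows that $r_t(z)$ has conditional mean $1$ for $P$-almost every $z$. The differences $r_t-1$ are thus orthogonal, and $\E P(r_t^2)\le\E[1/p_t]\le B$.
\end{proof}

\paragraph{Closeness of measures.}
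Given $a_1,\dots,a_n$ and $E$, a \emph{monomial} of degree $k\ge0$ is a product of $k$ functions from $\{a_1,\dots,a_n,\one_E\}$. Two finite measures are \emph{$K$-close} if their integrals differ by at most $1/K$ on every monomial of degree at most $K$. For sequences of measures with bounded mass, $\mu\approx\mu'$ means that they are eventually $K$-close for each fixed $K$.

There are only polynomially many monomials of each fixed degree. By Hoeffding's inequality, the empirical measure of at least $\sqrt n$ independent points is therefore $\approx$ its mean, in probability. The same holds for $n^{-1}\sum_jI_j\delta_{z_j}$, where $z_1,\dots,z_n$ are fixed and the $I_j$ are independent indicators. Both statements are uniform in all the ingredients.

\section{Omitted Proofs}\label{app:proofs}

\subsection{A weight for a known reference law}\label{app:core}

In this subsection $a_1,\dots,a_n:\Z\to[0,1]$ and $E$ are deterministic. The law $P$ is a known \emph{reference} law, which need not be the law of the data. Write $\avg_i$ for the average over $i\le n$, and put
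\[
r_i=\frac{a_i}{P(a_i)},\qquad\beta=\frac{\one_E}{P(E)},\qquad\rho_x=\avg_ix_ir_i\quad(x\in\mathbb R^n),\qquad\rho=\avg_ir_i .
\]
For a list $z$ of any length, let $\hmu_z=n^{-1}\sum_j\delta_{z_j}$.

For $\lambda\in[0,1]$, the system $((a_i),E,P,\lambda)$ is \emph{$(\eps,\delta,K)$-regular} if $n\ge K$, $P(E)\ge\delta$, all $P(a_i)\ge\delta$, and
\begin{align}\label{eq:R}
\avg_id(r_i)\ge\lambda\,d(\beta)+\eps\,d(1)-1/K\qquad\text{for all $K$-bounded }(f,\omega).\tag{R}
\end{align}

\begin{proposition}\label{prop:core}
For all $\eps,\delta\in(0,1)$ there is an integer $K=K(\eps,\delta)$ with the following property. Every $(\eps,\delta,K)$-regular system has an admissible weight whose recycler yields $M\ge(\lambda-2\eps)n$ with probability at least $1-\eps$ on every input $z\in\Z^n$ for which $\hmu_z$ is $K$-close to $\rho P$.
\end{proposition}

Suppose this fails for some $\eps,\delta$. Then there is a sequence of counterexamples with $K\to\infty$, and necessarily $\lambda>2\eps$. We construct a suitable weight for all late members of the sequence. All limits below are along this sequence. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $\eps$ and $\delta$. Set
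\[
\tau=\lambda-\eps\in[\eps,1-\eps],\qquad\sigma=\tau\beta,\qquad\nu=(\rho-\sigma)P .
\]
The measure $\nu$ has mass $1-\tau$ and will describe the discarded records.

If $\avg_i|x_i|\le C$, then $\rho_x$ is a linear combination of the $a_i$ whose coefficients have bounded $\ell_1$ norm. This includes $r_i=\rho_{ne_i}$. By the Weierstrass theorem, $\mu\approx\mu'$ therefore implies $\mu(\varphi)-\mu'(\varphi)\to0$ whenever $\varphi$ is a fixed continuous function, on a compact set, of $\tau$, $\beta$ and finitely many such $\rho_x$. The convergence is uniform in the vectors $x$. For the same reason $\approx$ is preserved when both measures are multiplied by such a function. We use these facts freely.

\begin{lemma}\label{lem:local}
Eventually $\eps\beta+\eps/2\le\rho-\sigma\le1/\delta$ at every point of $\Z$. Moreover, uniformly over $|f|\le C$,
\begin{align}\label{eq:var}
\avg_i(P(r_if))^2\le P(\rho f^2)-\lambda\Var_{P_E}f-\eps\Var_Pf+o(1).
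\end{align}
\end{lemma}
\begin{proof}
Taking $f=0$ and $\omega=u\delta_z$ in \eqref{eq:R} gives $u\rho(z)\ge\lambda\log(1+u\beta(z))+\eps\log(1+u)-1/K$. With $u=K^{-1/2}$ this reads $\rho\ge\lambda\beta+\eps-o(1)$. The upper bound holds because $r_i\le1/\delta$. For \eqref{eq:var}, apply \eqref{eq:R} to $(uf,0)$ with $u=K^{-1/3}$, and use $d(r)=\frac12u^2\Var_{rP}f+O(u^3)$.
\end{proof}

\paragraph{Scaling.}
For $z\in\Z^n$ and $x\in(0,\infty)^n$ define
\[
\Phi_z(x)=\hmu_z(\log\rho_x)-\avg_i\log x_i,\qquad\spr(x)=\frac{\avg_ix_i}{\inf_{\Z}\rho_x}.
\]
Both functions are continuous and unchanged by rescaling $x$, and $\Phi_z$ is convex in $\log x$. Fix $A>4/\eps$ with $\frac12\eps\delta\log A>1+\log(5/\delta)$. In the next lemma the points $z_D$ may be placed anywhere in $E$. This is what will let us verify \eqref{eq:adm} for every $z$.

\begin{lemma}\label{lem:scaling}
Suppose that $z_j\in E$ for $j\in D$ and that $\hmu_{z_{-D}}\approx\nu$. Then eventually $\Phi_z$ has a minimizer, and every minimizer satisfies $\spr(x)<A$.
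\end{lemma}
\begin{proof}
Let $\spr(x)=A$, and scale $x$ so that $\inf\rho_x=1$. Then $P(\rho_x)=\avg_ix_i=A$ and $1\le\rho_x\le A/\delta$. By concavity of the logarithm,
\[
P(\log\rho_x)\ge\frac{A-1}{A/\delta-1}\log\frac A\delta\ge\frac\delta2\log A .
\]
Put $b=\inf_E\rho_x$. Choose $y\in\Z$ with $\rho_x(y)\le2$ and $y'\in E$ with $\rho_x(y')\le2b$. Use the test measure with $e^f=1/\rho_x$ and $\omega=\delta_y+\delta_{y'}/b$. It satisfies $\avg_ix_iQ(r_i)=Q(\rho_x)\le5$, $Q(\beta)\ge1/b$ and $Q(1)\ge1$. Jensen's inequality and \eqref{eq:R}, with $\lambda$ lowered to $\tau$, give
\[
\log5-\avg_i\log x_i+P(\rho\log\rho_x)\ge-\tau\log b+P(\sigma\log\rho_x)+\eps P(\log\rho_x)-o(1).
\]
Since $|D|/n=\tau+o(1)$, it follows that
\[
\Phi_z(x)\ge\nu(\log\rho_x)+\tau\log b-\avg_i\log x_i-o(1)\ge\tfrac12\eps\delta\log A-\log5-o(1)>\log(1/\delta)\ge\Phi_z(\one),
\]
uniformly in $x$. The set $\{\Phi_z\le\Phi_z(\one)\}$ is connected and contains $\one$, and $\spr(\one)\le2/\eps<A$. Hence $\spr<A$ throughout this set. On its slice $\avg_ix_i=1$ we have $\rho_x\ge1/A$, so $-\avg_i\log x_i\le\log(A/\delta)$. The slice is therefore compact in $(0,\infty)^n$, and a minimizer exists.
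\end{proof}

\paragraph{Normalization.}
Consider the two constraints
\begin{align}\label{eq:constraints}
\inf_E\rho_x\ge\frac{\tau+\eps/2}{P(E)},\qquad N(x):=\nu\Bigl(\frac{\beta}{\rho_x-\sigma}\Bigr)\le1 .
\end{align}
Call $x\in(0,\infty)^n$ \emph{normalized} if both hold and at least one is an equality. Every ray contains exactly one normalized point. Let $\V$ be the set of normalized $x$ with $\spr(x)\le A$.

On $\V$ we have $\avg_ix_i=P(\rho_x)\ge\tau$, and so $\rho_x-\sigma\ge\eps/A$ everywhere. Equality in either constraint forces $\inf_E\rho_x\le1/\delta$. For the second this is because $N(x)=1$ implies $\rho_x\le\rho$ somewhere on $E$. Hence $\avg_ix_i\le A/\delta$ on $\V$. By Lemma~\ref{lem:local}, if $\avg_i|x_i-1|=o(1)$, then the first constraint and $\spr(x)\le A$ hold strictly. For such $x$, membership in $\V$ is equivalent to $N(x)=1$. In particular $\one\in\V$.

Define
\[
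\Psi(x)=\nu\Bigl(\log\frac{\rho_x-\sigma}{\rho-\sigma}\Bigr)-\avg_i\log x_i .
\]
The next lemma is a dual form of the divergence condition \eqref{eq:R}.

\begin{lemma}\label{lem:rigid}
If $x\in\V$ and $\Psi(x)\le o(1)$, then $\avg_i|x_i-1|\to0$. Consequently $\sup_\Z|\rho_x-\rho|\to0$.
\end{lemma}
\begin{proof}
Put $q=(\rho-\sigma)/(\rho_x-\sigma)$, which lies between two positive constants, and let $u=1-P(\beta q)=1-N(x)\ge0$. If $u=0$, set $\omega=0$. Otherwise the first constraint is an equality. We then choose $y\in E$ with $(\rho_x-\sigma)(y)\le\eps\beta(y)$ and set $\omega=u\delta_y/\beta(y)$. The test measure $Q=qP+\omega$ satisfies $Q(\beta)=1$. Therefore
\[
\avg_ix_iQ(r_i)=Q(\sigma)+Q(\rho_x-\sigma)\le1+\eps u,\qquad d(\beta)=-P(\beta\log q)\ge P(\beta(1-q))=u .
\]
Write $\phi(s)=s-1-\log s\ge0$. By \eqref{eq:R},
\begin{align*}
\Psi(x)&=-P(\rho\log q)-\tau d(\beta)-\avg_i\log x_i\\
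&\ge\eps d(\beta)+\eps d(1)-\avg_i\log(x_iQ(r_i))-o(1)\\
&\ge\eps d(1)+\avg_i\phi(x_iQ(r_i))-o(1).
\end{align*}
Both nonnegative terms on the last line must tend to zero. By Pinsker's inequality, $Q/Q(1)-P\to0$ in total variation. As $Q(\beta)=P(\beta)=1$ and $\beta$ is bounded, $Q(1)\to1$. Thus $\max_i|Q(r_i)-1|\to0$. Finally, for each $e>0$ there is $C_e$ with $|s-1|\le e+C_e\phi(s)$ for all $s>0$. Hence $\avg_i|x_iQ(r_i)-1|\to0$, and the claim follows.
\end{proof}

\paragraph{The weight.}
For a list $z'$ of length $k\le n$ put
\[
F_{z'}(x)=\sum_{j=1}^k\log(\rho_x-\sigma)(z'_j)-\sum_{i=1}^n\log x_i,\qquad
g_0(z')=\Bigl(\frac{\tau}{P(E)}\Bigr)^{n-k}\exp\Bigl(\min_{\V}F_{z'}\Bigr).
\]
The minimum exists because $\V$ is bounded and relatively closed in $(0,\infty)^n$, and $F_{z'}\to\infty$ when a coordinate tends to $0$. The function $g_0$ is symmetric. It is measurable, since the minimum equals an infimum over a countable dense set. If $\hmu_{z'}\approx\nu$, then uniformly on $\V$,
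\begin{align}\label{eq:FPsi}
\bigl(F_{z'}(x)-F_{z'}(\one)\bigr)/n=\Psi(x)+o(1).
\end{align}

Suppose $\Phi_z$ has a minimizer $x^*\in\V$, as it does under Lemma~\ref{lem:scaling}. The matrix
\[
V_{ij}=\frac{x_i^*r_i(z_j)}{n\rho_{x^*}(z_j)}
\]
has unit column sums by definition and unit row sums by stationarity. Moreover $\per(z)=c_0e^{n\Phi_z(x^*)}\Delta(V)$, where $c_0=n!\prod_iP(a_i)$. Let the auxiliary random set $D$ contain each $j$ independently with probability $\theta_j=\sigma(z_j)/\rho_{x^*}(z_j)$, and put
\[
\Gamma=F_{z_{-D}}(x^*)-\min_\V F_{z_{-D}}\ge0 .
\]
For $D\subseteq\{j:z_j\in E\}$, the probability of $D$ times $e^{n\Phi_z(x^*)-\Gamma}$ equals $g_0(z_{-D})$. So for any function $\chi$ of lists,
\begin{align}\label{eq:identity}
\frac{c_0}{\per(z)}\sum_{D\subseteq\{j:\,z_j\in E\}}(\chi g_0)(z_{-D})=\frac{\E[\chi(z_{-D})e^{-\Gamma}]}{\Delta(V)} .
\end{align}

\begin{lemma}\label{lem:kappa}
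There is a number $\kappa\in[c,1]$, depending on the system and not on $z$, with the following property. If $z\in\Z^n$ and $\hmu_z\approx\rho P$, then eventually $\Phi_z$ has a minimizer in $\V$. For any such minimizer, $\hmu_{z_{-D}}\approx\nu$ in probability and
\[
\E[e^{-\Gamma}]/\Delta(V)=\kappa+o(1).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the scaling.}
Deleting each $z_j$ independently with probability $(\sigma/\rho)(z_j)$ leaves a measure $\approx\nu$, in probability. So Lemma~\ref{lem:scaling} applies, and a minimizer $x^*\in\V$ exists. By concavity,
\[
\rho\log\frac{\rho_x}{\rho}\ge(\rho-\sigma)\log\frac{\rho_x-\sigma}{\rho-\sigma}.
\]
Hence $\Psi(x^*)\le\Phi_z(x^*)-\Phi_z(\one)+o(1)\le o(1)$, and Lemma~\ref{lem:rigid} gives $\rho_{x^*}-\rho\to0$ uniformly. Stationarity now gives $1/x_i^*=\hmu_z(r_i/\rho_{x^*})=1+o(1)$, uniformly in $i$. The mean of $\hmu_{z_{-D}}$ is $(1-\sigma/\rho_{x^*})\hmu_z\approx\nu$, so $\hmu_{z_{-D}}\approx\nu$ in probability.

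\emph{Step 2: the permanent.}
Define
\[
G_{il}=\frac1nP\Bigl(\frac{r_ir_l}{\rho}\Bigr),\qquad G'_{il}=\frac1nP\Bigl(\frac{r_ir_l}{\rho-\sigma}\Bigr),\qquad v_i=P\Bigl(\frac{\beta r_i}{\rho-\sigma}\Bigr).
\]
Both matrices have entries $O(1/n)$, and $0\preceq G\preceq G'$ and $G\one=\one$. Also $0\le v_i\le C$ and $\avg_iv_i\ge1$, so $\|v\|\ge\sqrt n$.

Let $h\perp v$ with $\|h\|^2=n$, and put $f=\rho_h/(\rho-\sigma)$. Then $|f|\le C$, $P(\beta f)=0$, and
\[
s:=h^\top G'h/n=P((\rho-\sigma)f^2)=\avg_ih_iP(r_if).
\]
By Cauchy--Schwarz and \eqref{eq:var}, $s^2\le s-\eps\Var_Pf+o(1)$. Since $P(\beta f)=0$, we have $(Pf)^2\le\Var_P\beta\,\Var_Pf$. This gives $P(f^2)\le P(\beta^2)\Var_Pf\le\Var_Pf/\delta$, and so $s\le\Var_Pf/\delta^2$. Thus $s^2\le(1-\eps\delta^2)s+o(1)$. With $\gamma=\eps\delta^2/2$ we obtain, eventually,
\begin{align}\label{eq:gap}
h^\top(I-G')h\ge\gamma\|h\|^2\qquad\text{for all }h\perp v .
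\end{align}
Consequently $G$ has at most one eigenvalue above $1-\gamma$, and so $0\preceq G-J\preceq(1-\gamma)I$.

The entries of $V$ are $O(1/n)$, and those of $VV^\top-G$ are $o(1/n)$ uniformly. So Fact~\ref{fact:per}(ii) applies. In the series $-\log\det(I-H)=\sum_k\tr(H^k)/k$, each term changes by $o(1)$ when $H=VV^\top-J$ is replaced by $G-J$. In both cases the $k$th term is at most $C(1-\gamma/2)^{k-1}$. Therefore
\begin{align}\label{eq:Delta}
\Delta(V)=\Delta_0+o(1),\qquad\Delta_0=\det(I-G+J)^{-1/2}\in[1,C].
\end{align}

\emph{Step 3: the quantity $\Gamma$.}
Let $u_j\in\mathbb R^n$ be the $j$th column of $V$ divided by $1-\theta_j$. Its entries are $O(1/n)$. The vector
\[
\xi=\sum_{j\notin D}u_j-\one=\sum_j(\theta_j-\one\{j\in D\})u_j
\]
is a sum of independent centered terms, and $\E\|\xi\|^2\le C$. By Hoeffding's inequality we may work on events of probability $1-o(1)$ on which $\|\xi\|_\infty=o(1)$ and $\hmu_{z_{-D}}\approx\nu$. There the entries of $\sum_{j\notin D}u_ju_j^\top-G'$ are $o(1/n)$.

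Write $F=F_{z_{-D}}$ and $x_i=x_i^*(1+h_i)$. If $\|h\|_\infty=o(1)$, then
\begin{align}
F(x)-F(x^*)&=\sum_{j\notin D}\log(1+\langle u_j,h\rangle)-\sum_i\log(1+h_i)\notag\\
&=\langle\xi,h\rangle+\tfrac12h^\top(I-G')h+o(\|h\|^2),\label{eq:taylorF}\\
N(x)-1&=-\avg_ih_i(v_i+o(1))=-\langle v,h\rangle/n+o(\|h\|/\sqrt n).\label{eq:taylorN}
\end{align}
We check that these expansions apply at a minimizer $\hat x$ of $F$ on $\V$. By \eqref{eq:FPsi} and Lemma~\ref{lem:rigid}, $\avg_i|\hat x_i-1|\to0$. So $\V$ coincides with $\{N=1\}$ near $\hat x$. The Lagrange condition, with a multiplier $b$, is
\[
\hmu_{z_{-D}}\Bigl(\frac{r_i}{\rho_{\hat x}-\sigma}\Bigr)-\frac1{\hat x_i}=b\,\nu\Bigl(\frac{\beta r_i}{(\rho_{\hat x}-\sigma)^2}\Bigr),
\qquad\text{that is,}\qquad
1+o(1)-\frac1{\hat x_i}=b\,(v_i+o(1)),
\]
uniformly in $i$. A fraction at least $c$ of the indices have $v_i\ge1/2$, and one of these has $\hat x_i\to1$. Hence $b\to0$, and then $\|\hat x-\one\|_\infty\to0$.

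Let $\Pi$ be the orthogonal projection onto $v^\perp$. Let $\Lambda$ be the inverse of $\Pi(I-G')\Pi$ on $v^\perp$, with $\Lambda v=0$. By \eqref{eq:gap}, $\|\Lambda\|\le1/\gamma$. The minimum over $v^\perp$ of $\langle\xi,h\rangle+\frac12h^\top(I-G')h$ is $-\frac12\xi^\top\Lambda\xi$, attained at $-\Lambda\xi$.

By \eqref{eq:taylorN}, the vector $\hat h$ corresponding to $\hat x$ satisfies $\|\hat h-\Pi\hat h\|=o(\|\hat h\|)$. Since $F(\hat x)\le F(x^*)$, \eqref{eq:gap} and \eqref{eq:taylorF} give $\|\hat h\|=O(\|\xi\|)$, and then $\Gamma\le\frac12\xi^\top\Lambda\xi+o(\|\xi\|^2)$.

For the reverse inequality take $h=-\Lambda\xi$. It satisfies $h=\Pi(G'h-\xi)$. For every $y$, both $\|G'y\|_\infty$ and $\|\Pi y-y\|_\infty$ are $O(\|y\|/\sqrt n)$. Hence $\|h\|_\infty=O(\|\xi\|_\infty)=o(1)$, and $N(x)=1+o(\|\xi\|/\sqrt n)$. Because $\frac{d}{ds}N(sx)\le-N(sx)/s$, multiplying $x$ by a factor $1+o(\|\xi\|/\sqrt n)$ puts it in $\V$. This moves $h$ by $o(\|\xi\|)$. Applying \eqref{eq:taylorF} at the new point, we conclude that
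\begin{align}\label{eq:Gamma}
\Gamma=\tfrac12\xi^\top\Lambda\xi+o_P(1).
\end{align}

\emph{Step 4: the expectation.}
Let $\zeta\sim\mathcal N(0,\Lambda)$ be independent of $D$. By \eqref{eq:Gamma} and bounded convergence, $\E e^{-\Gamma}=\E e^{\mathrm i\langle\zeta,\xi\rangle}+o(1)$. Given $\zeta$, this characteristic function is a product over $j$. Its $j$th factor differs from $\exp(-\frac12\theta_j(1-\theta_j)\langle\zeta,u_j\rangle^2)$ by $O(|\langle\zeta,u_j\rangle|^3)$. Each $\langle\zeta,u_j\rangle$ is Gaussian with variance $O(1/n)$, so the sum of these errors has mean $O(n^{-1/2})$. Thus
\[
\E e^{-\Gamma}=\E e^{-\zeta^\top\Sigma\zeta/2}+o(1),\qquad\Sigma=\sum_j\theta_j(1-\theta_j)u_ju_j^\top .
\]
The entries of $H=\Sigma-(G'-G)$ are $o(1/n)$, because $\sigma/(\rho(\rho-\sigma))=1/(\rho-\sigma)-1/\rho$. So $\tr H$ and $\|H\|_F$ tend to zero. From $\Lambda=\Pi+\Pi G'\Lambda$ we get $\|\Lambda-I\|_F\le C$. Hence
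\[
\E|\zeta^\top H\zeta|\le|\tr(\Lambda H)|+\sqrt2\,\|\Lambda\|\,\|H\|_F\to0 .
\]
Together with \eqref{eq:Delta}, this proves the lemma with $\kappa=\E[e^{-\zeta^\top(G'-G)\zeta/2}]/\Delta_0$. Clearly $\kappa\le1$. Jensen's inequality gives $\kappa\ge c$, since $\tr(\Lambda(G'-G))\le C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Lemma~\ref{lem:kappa} holds for every sequence of inputs with $\hmu_z\approx\rho P$. It is therefore uniform over the inputs that are $K$-close to $\rho P$. So we can choose $K'\to\infty$ so slowly that, uniformly over those inputs, $\hmu_{z_{-D}}$ is $K'$-close to $\nu$ with probability $1-o(1)$. Let $\chi(z')$ indicate that $\hmu_{z'}$ is $K'$-close to $\nu$. Let $U(z)$ be the left side of \eqref{eq:identity}, with $U(z)=0$ if the sum vanishes. If the sum does not vanish, then Lemma~\ref{lem:scaling} applies, $\per(z)>0$, and \eqref{eq:identity} holds. On $K$-close inputs we have $U(z)=\kappa+o(1)$.

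We claim that $\sup_{z\in\Z^n}U(z)\le\kappa+o(1)$. It suffices to consider a sequence of inputs with $U(z)\ge\kappa\ge c$. By Fact~\ref{fact:per}(i), $\E[\chi e^{-\Gamma}]\ge c$. So with probability at least $c/2$ we have $\chi(z_{-D})=1$ and $\Gamma\le\log(2/c)$. By Hoeffding's inequality, some such $D$ also satisfies $\hmu_{z_{-D}}\approx(1-\sigma/\rho_{x^*})\hmu_z$. For this $D$,
\[
F_{z_{-D}}(x^*)\le F_{z_{-D}}(\one)+\log(2/c).
\]
By \eqref{eq:FPsi} and Lemma~\ref{lem:rigid}, $\rho_{x^*}-\rho\to0$ uniformly. Hence $(1-\sigma/\rho)\hmu_z\approx\nu$, and multiplying by $\rho/(\rho-\sigma)$ gives $\hmu_z\approx\rho P$. Lemma~\ref{lem:kappa} now yields $U(z)\le\kappa+o(1)$, as claimed.

The weight $g=c_0\chi g_0/\sup U$ is admissible by construction. On a $K$-close input, step~1 of its recycler chooses a set with total probability $U(z)/\sup U=1-o(1)$. Every set so chosen has $\chi(z_{-D})=1$. Comparing total masses gives $|D|/n\ge\tau-1/K'\ge\lambda-2\eps$. Late members of the sequence are thus not counterexamples, a contradiction.
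\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Now $P$ is again the unknown law of the data. Fix $\eps\in(0,1/2]$. When $P(E)>0$, call $\ell\in[0,n]$ \emph{$K$-attainable} if
\[
\sum_td(r_t)\ge\ell\,d(\beta)+\eps^2n\,d(1)-n/K\qquad\text{for all $K$-bounded }(f,\omega).
\]

\begin{lemma}\label{lem:pilot}
There are $K_*$ and $n_*$, depending only on $\eps$ and $B$, with the following property. For $n\ge n_*$ there is an exact recycler for $E$ such that, for every $P$, with probability at least $1-3\eps$ either $P(E)<\eps$ or $M\ge\ell-\eps n$ for every $K_*$-attainable $\ell$.
\end{lemma}
\begin{proof}
\emph{Constants.}
Put $\eps'=\eps^2/3$, $m=\lceil B/(\eps\eps')\rceil$ and $\delta_1=\eps$. Given $\delta_l$ with $l\le m$, let $K_l=K(\eps',\delta_l)$ from Proposition~\ref{prop:core}. By Lemma~\ref{lem:mart} and Markov's inequality, we can choose $\delta_{l+1}\in(0,\delta_l)$ so small that
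\begin{align}\label{eq:rare}
\sum_{t:\,p_t<\delta_{l+1}}\bigl(3K_l+\log(1/p_t)\bigr)\le\eps'n/K_l
\end{align}
has probability at least $1-\eps/m$, for every $n$, protocol and $P$. Let $K_*$ be an integer at least $8\max_lK_l/\delta_l$.

\emph{The recycler.}
Call the first $n_0=\lceil\sqrt n\,\rceil$ records the \emph{pilot}. Round the pilot average of each monomial of degree at most $K_*$ to the nearest multiple of $1/K_*$. A \emph{candidate} consists of a law $P'$, a level $l\le m$, a set $I\subseteq\{n_0+1,\dots,n\}$ with $|I|\ge n/2$, and an integer $0\le k\le|I|$, such that:
\begin{itemize}
\item the $P'$-integrals of these monomials are within $1/K_*$ of the rounded averages;
\item the system $((a_t)_{t\in I},E,P',k/|I|)$ is $(\eps',\delta_l,K_l)$-regular.
\end{itemize}
Choose a candidate with the largest $k$, and apply the recycler of Proposition~\ref{prop:core} to $(Z_t)_{t\in I}$. If there is no candidate, output nothing. The choice depends only on $S$ and the rounded averages. These take finitely many values, so the choice is measurable. Given $S$ and the pilot, the records in $I$ are independent with laws $P_t$. By Lemma~\ref{lem:exact} the recycler is exact, whichever $P'$ was chosen.

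\emph{The true law gives a good candidate.}
By Lemma~\ref{lem:mart}, \eqref{eq:product} and Hoeffding's inequality, with probability $1-o(1)$ the empirical measure of the pilot is $2K_*$-close to $P$ and $\sum_{t\le n_0}1/p_t\le\eps'n$. With probability at least $1-2\eps$, \eqref{eq:rare} holds for all $l\le m$ and $\sum_t1/p_t\le Bn/\eps$. Assume all these events and $P(E)\ge\eps$. By the pigeonhole principle, some $l\le m$ satisfies
\[
\sum_{t:\,\delta_{l+1}\le p_t<\delta_l}1/p_t\le\eps'n .
\]
Let $I=\{t>n_0:p_t\ge\delta_l\}$. Each of the three omitted groups has at most $\eps'n$ members, so $|I|\ge(1-3\eps')n\ge n/2$. Let $\ell$ be $K_*$-attainable. Bound $d(r_t)$ by $d(1)/p_t$ on the pilot and on the band $\delta_{l+1}\le p_t<\delta_l$, and by \eqref{eq:dcrude} below the band. For $K_l$-bounded $(f,\omega)$ this gives
\[
\sum_{t\in I}d(r_t)\ge\ell\,d(\beta)+\eps'n\,d(1)-\frac n{K_*}-\frac{\eps'n}{K_l}\ge\ell\,d(\beta)+\eps'|I|\,d(1)-\frac{|I|}{K_l}.
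\]
So $P$, $l$, $I$ and $\min(\lfloor\ell\rfloor,|I|)$ form a candidate. The chosen candidate therefore has $k\ge\ell-3\eps'n-1$.

\emph{The chosen candidate works.}
Now let $(P',l,I,k)$ be the chosen candidate. The laws $P$ and $P'$ differ by at most $2/K_*$ on monomials of degree at most $K_*$. For $t\in I$ and a monomial $\varphi$ of degree at most $K_l$, it follows that
\[
\Bigl|\frac{P(a_t\varphi)}{P(a_t)}-\frac{P'(a_t\varphi)}{P'(a_t)}\Bigr|\le\frac4{K_*\delta_l}\le\frac1{2K_l}.
\]
Apply Hoeffding's inequality given $S$ and the pilot. With probability $1-o(1)$, the empirical measure of $(Z_t)_{t\in I}$ is $K_l$-close to $|I|^{-1}\sum_{t\in I}a_tP'/P'(a_t)$. Proposition~\ref{prop:core} then gives $M\ge k-2\eps'n$, except with probability $\eps'$. For large $n$ we have $5\eps'n+1\le\eps n$ and $2\eps+\eps'+o(1)\le3\eps$. All $o(1)$ terms depend only on $n$, $\eps$ and $B$.
\end{proof}

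\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $L\ge\eps n$, a convex combination of the first two inequalities in \eqref{eq:d} shows that $(1-\eps)L_E$ is $K$-attainable for every $K$. If $P(E)<\eps$, then $L_E\le2\eps n$ except with probability $o(1)$, by \eqref{eq:Ltrivial} and Lemma~\ref{lem:mart}. Lemma~\ref{lem:pilot} therefore gives
\[
\Prob\{M<L_E-2\eps n,\ L\ge\eps n\}\le4\eps
\]
for all $n$ beyond a threshold that depends only on $\eps$ and $B$. Let $\eps=\eps(n)$ tend to zero slowly enough, and put $\eps_n=4\eps(n)$, with $\eps_n=1$ for small $n$. This proves (b). Part (a) follows, because $M\ge L-\eps_nn$ is automatic when $L<\eps_nn$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:menu} and \ref{prop:sweep}}

\begin{proof}[Proof of Proposition~\ref{prop:menu}]
For a rule $W$ and an outcome $s$, let $p_{W,s}=P(W(s\mid\cdot))$. Outcomes with $p_{W,s}=0$ never occur and are omitted. Let $k_{W,s}$ be the divergence between $P$ and $Q$ after conditioning on this outcome. The chain rule gives
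\[
\sum_sp_{W,s}k_{W,s}=\KL(P\|Q)-\KL(PW\|QW).
\]
Let $N_W$ count the uses of $W$, and let $N_{W,s}$ count those with outcome $s$. The numerator in \eqref{eq:L} is $\sum N_{W,s}k_{W,s}$. Replacing $N_{W,s}$ by $N_Wp_{W,s}$ changes the ratio by at most $\sum|N_{W,s}-N_Wp_{W,s}|/p_{W,s}$, for every $Q$. This is $O_P(\sqrt n)$, since each difference is a martingale with bounded increments. We obtain the stated formula with $Q$ on the marked space. Forgetting the marks preserves $\KL(PW\|QW)$ and cannot increase $\KL(P\|Q)$, so the supremum is the same over laws on $\Z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sweep}]
Take $f=0$ and $\omega=u\delta_z$, where $z$ has feature $0$, and let $u\to\infty$ in \eqref{eq:d}. This gives $L\le\sum_tS_t=n/2+O_P(\sqrt n)$.

For the lower bound, fix $K$ and a $K$-bounded pair. Normalize its test measure to a law $Q=qP+\omega'$, which does not change $d$. Then $q$ lies between positive constants depending on $K$, and $d(1)=-P(\log q)$. Let $G(s)=Q(X\le s)$, $w(s)=\logit G(s)-\logit s$ and $s_t=t/(n+1)$. With $\kl$ denoting binary divergence,
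\[
d(r_t)=-P(r_t\log q)-\kl(s_t,G(s_t))+(S_t-s_t)\,w(s_t).
\]
By Lemma~\ref{lem:mart}, the first terms average to $d(1)+o_P(1)$. On $[s_1,s_n]$ the function $w$ is a difference of monotone functions of size $O(\log n)$. Summation by parts and Doob's inequality show that the last terms sum to $O_P(\sqrt n\log n)$. The function $\kl(s,G(s))$ is bounded and has variation $O(\log n)$ on $[s_1,s_n]$. So, uniformly over $K$-bounded pairs,
\[
\frac1n\sum_td(r_t)=d(1)-\int_0^1\kl(s,G(s))\,ds+o_P(1).
\]
Differentiating the definition of $w$ gives, almost everywhere,
\[
\log G'(s)+2\kl(s,G(s))=\log\bigl(1+s(1-s)w'(s)\bigr)+(1-2s)w(s)\le\bigl(s(1-s)w(s)\bigr)'.
\]
The function $s(1-s)w(s)$ tends to $0$ at both endpoints, and the singular part of its derivative is nonnegative. So the right side has a nonpositive integral. Since $G'(s)\ge\E[q(Z)\mid X=s]$, Jensen's inequality yields
\[
\int_0^1\kl(s,G(s))\,ds\le-\frac12\int_0^1\log G'(s)\,ds\le\frac12d(1).
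\]
Hence, for each $\eps$ and $K$, the value $(1/2-\eps^2)n$ is $K$-attainable for $E=\Z$ with probability tending to one. Lemma~\ref{lem:pilot} and Proposition~\ref{prop:converse} give $\liminf\E L/n\ge1/2$. Together with the upper bound and $0\le L\le n$, this proves that $L/n\to1/2$ in probability.
\end{proof}

\end{document}
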